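# MODEL-BASED ANNEALING RANDOM SEARCH WITHOUT SLOW COOLING AND ITS EXPLORATION THRESHOLD FOR NORMAL MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

At iteration $k$, Model-based Annealing Random Search (MARS) draws $N_k$ points, an expected fraction $\lambda_k$ of them from a fixed exploration density, and refits its model to a Boltzmann distribution at temperature $T_k$. The convergence theorem of Hu and Hu requires $N_k\lambda_k$ to grow exponentially in $1/T_k$. Under their regularity and step-size assumptions, we show that $N_k\lambda_k\to\infty$ suffices for every convergent temperature sequence. For finite or nondegenerate exponential families, it suffices that $N_k\to\infty$ and $\liminf N_k\lambda_k>0$. For normal models with polynomially decaying steps and regularly growing sample sizes, we locate the threshold: convergence holds if $N_k\lambda_k\ln N_k\to\infty$, and can fail on a smooth problem if this quantity is bounded. For spherical or regularized normal models, monotone cooling, $N_k/\ln k\to\infty$, and a smooth nondegenerate interior maximum, we also give nearly matching almost sure error bounds. With constant steps and $N_k\lambda_k/\ln k\to\infty$, these yield geometric convergence under geometric cooling.

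## 1 INTRODUCTION

Model-based random search solves a black-box optimization problem by alternately sampling from a distribution and moving that distribution toward the better samples. Examples include the cross-entropy method (Rubinstein and Kroese 2004) and model reference adaptive search (Hu, Fu, and Marcus 2007). The MARS algorithm of Hu and Hu (2010, 2011) is a method of this kind. Its models approximate the Boltzmann distributions of annealing adaptive search (Romeijn and Smith 1994).

The main theorem of Hu and Hu (2010) establishes almost sure convergence of MARS when

$$\frac{e^{2H^*/T_k}}{N_k\lambda_k}\to0, \tag{1}$$

where $H^*$ is the maximum of the objective $H$. We read (1) with $H\ge0$. Some normalization is needed, because for $H^*<0$ the condition would admit $N_k\equiv1$, and then the iteration does not depend on $H$. With polynomial sample sizes, (1) permits only logarithmic cooling. Even at a fixed temperature, it requires the expected number $N_k\lambda_k$ of exploratory points per batch to diverge.

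Hu, Zhou, and Fan (2014) reduce the sample size by changing the algorithm so that it averages over past batches. For a related importance sampling optimizer and smooth objectives on $\Re^n$, Dragomir, Portier, and Priser (2026) allow polynomial cooling and obtain mean squared error $O(M^{-4/(n+2)})$ after $M$ evaluations. Their sampling variance and mixture weight are fixed, and they leave covariance adaptation and decreasing weights for future work. Fornasier et al. (2026) prove exponential convergence of several mean-field schemes at fixed temperature and variance. Gissler (2026) proves geometric convergence of an evolution strategy, with high probability, when it starts near a local optimum. The exploration mixture itself is the defensive device of Hesterberg (1995). Delyon and Portier (2021) study vanishing mixture weights for kernel proposals and a fixed target.

In this paper we keep the MARS recursion and replace (1) by conditions that do not involve the temperature. The main observation is that the exploratory points need not estimate the Boltzmann distribution. It is enough that they widen the model when it performs badly, since the model's own samples then find the good region. For normal models and regular parameter sequences, this leads to the criterion $N_k\lambda_k\ln N_k\to\infty$, under which most batches may contain no exploratory point.

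Fast cooling also gives fast convergence. For a spherical or regularized normal model and a smooth nondegenerate interior maximum, suitable parameters give squared error $\exp(-\Theta(M/\ln^2M))$, almost surely and from any initial model. This is an asymptotic statement about sample paths, whereas the polynomial bound above concerns expectations. Comparable speeds are known for partitioning methods (Bartlett, Gabillon, and Valko 2019).

Section 2 describes the algorithm and proves two lemmas. Section 3 contains the convergence theorem and Section 4 the rate. Section 5 gives examples showing that the threshold is sharp, and Section 6 concludes.

## 2 THE MARS ALGORITHM

Let $\mathbb X\subset\Re^n$ be either a compact set of positive Lebesgue measure or a finite set, and let $\nu$ be Lebesgue or counting measure accordingly. The objective $H:\mathbb X\to\Re$ is bounded and measurable, with a unique maximizer $x^*$. Put

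$$\Delta=H(x^*)-H,\qquad L_\varepsilon=\{x\in\mathbb X:\Delta(x)\le\varepsilon\},\qquad g_T=\frac{e^{-\Delta/T}}{\int_{\mathbb X}e^{-\Delta/T}d\nu}\quad(T>0),$$

and let $g_0$ be the point mass at $x^*$. We identify densities with measures and write $\pi(\phi)=\int\phi\,d\pi$. The letters $c,C$ denote positive constants that may change from line to line.

The algorithm uses a bounded measurable statistic $\Gamma:\mathbb X\to\Re^d$ and deterministic sequences $\alpha_k\in(0,1)$, $\lambda_k\in(0,1]$, and $N_k\ge1$. Let $\mathscr F_k$ be generated by the samples drawn before iteration $k$. The temperature $T_{k+1}>0$ may be any $\mathscr F_k$-measurable variable.

**Step 0:** Choose an initial moment vector $m_0$, with model density $f_0$. Set $k=0$.

**Step 1:** Draw $X_1,\dots,X_{N_k}$ independently from $q_k=(1-\lambda_k)f_k+\lambda_kf_0$.

**Step 2:** Let $\bar g_{k+1}$ be the probability measure that gives $X_i$ a weight proportional to $e^{H(X_i)/T_{k+1}}/q_k(X_i)$. Set

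$$m_{k+1}=(1-\alpha_k)m_k+\alpha_k\bar g_{k+1}(\Gamma). \tag{2}$$

**Step 3:** Form the density $f_{k+1}$ from $m_{k+1}$, increase $k$, and return to Step 1.

Recursion (2) is the form of the Kullback–Leibler projection derived in Hu and Hu (2010, Lemma 2). Step 3 depends on the model.

**Definition 1.** *In a natural exponential family (NEF) model, $f_k\propto\exp(\theta_k^T\Gamma)$ on $\mathbb X$, where $\theta_k$ solves $f_k(\Gamma)=m_k$. The model is nondegenerate if $\nu\{u^T\Gamma=t\}=0$ for all $u\ne0$ and $t\in\Re$.*

*In a normal model, $\nu$ is Lebesgue measure, $\Gamma(x)=(x,xx^T)$, and $m_k=(\mu_k,\Sigma_k+\mu_k\mu_k^T)$ with $\Sigma_0$ positive definite. The density $f_k$ is $\mathbf N(\mu_k,C_k)$ conditioned on $\mathbb X$. With $\sigma_k^2=\operatorname{tr}\Sigma_k$, the matrix $C_k$ is $\Sigma_k$ (full), its diagonal part (diagonal), $\sigma_k^2I/n$ (spherical), or $\Sigma_k+\kappa\sigma_k^2I$ for a fixed $\kappa>0$ (regularized).*

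Hu and Hu state their theorem for NEF models and use the diagonal normal update in their experiments. In every model, $\inf_{\mathbb X}f_0>0$.

We use one standard fact (Brown 1986, Theorem 3.6). If the bounded statistic $\Gamma$ is not $\nu$-a.e. contained in a hyperplane, then the map from $\theta$ to the mean of $\Gamma$ is a homeomorphism of $\Re^d$ onto $\mathcal M$, the interior of the convex hull of the support of $\nu\circ\Gamma^{-1}$. After redundant coordinates are removed, this and $\alpha_k<1$ show that the NEF iteration is well defined. The normal iteration is well defined because $\Sigma_{k+1}\succeq(1-\alpha_k)\Sigma_k$.

Our first lemma concerns a single batch. Part (a) uses a familiar Jensen argument from importance resampling (see, e.g., Cardoso et al. 2022). Part (c) is the key estimate. It says that, at any temperature, expected weight outside $L_\varepsilon$ forces expected weight to be spread over all of $L_\varepsilon$.

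**Lemma 1.** *Let $X_1,\dots,X_N$ be independent with a positive density $q$ on $\mathbb X$. Let $\bar g$ give them normalized weights proportional to $e^{H(X_i)/T}/q(X_i)$, and let $h$ be the density of $G=E[\bar g]$. Then, for every $\varepsilon>0$:*

*(a) $h\ge \dfrac{Nq\,g_T}{Nq+g_T}\ge\max\Big\{g_T-\dfrac{g_T^2}{Nq},\ \dfrac12\min(g_T,Nq)\Big\}$. In particular, $\|G-g_T\|_{TV}\le N^{-1}\int g_T^2/q\,d\nu$.*

*(b) $G(L_\varepsilon)$ is nonincreasing in $T$.*

*(c) For $x\in L_\varepsilon$,*

$$h(x)\ge\frac{\min\{1,Nq(x)\}}{1+\nu(\mathbb X)}\,G(L_\varepsilon^c).$$

*Proof.* Let $w$ be any positive multiple of $e^{H/T}/q$, and let $S=\sum_{i=2}^Nw(X_i)$. By exchangeability,

$$h(x)=Nq(x)\,E\Big[\frac{w(x)}{w(x)+S}\Big]. \tag{3}$$

For (a), take $w=g_T/q$. Then $E[S]=N-1$, and Jensen's inequality gives the first bound. The others follow by algebra and from $\|G-g_T\|_{TV}=\int(g_T-h)^+d\nu$.

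For (b) and (c), take $w=e^{(\varepsilon-\Delta)/T}/q$. Lowering $T$ does not decrease $w$ on $L_\varepsilon$ and decreases it elsewhere, which proves (b).

Put $\chi=E[N/(N+S)]$. On $L_\varepsilon$ we have $w\ge1/q$, so (3) gives

$$h(x)\ge E\Big[\frac1{1/(Nq(x))+S/N}\Big]\ge\min\{1,Nq(x)\}\,\chi .$$

Let $W=\sum_iw(X_i)I\{X_i\notin L_\varepsilon\}$ and $S'=S+w(X_1)$. Since $W\le S'$, we have $\bar g(L_\varepsilon^c)=W/S'\le(N+W)/(N+S')$. Exchangeability and $S'\ge S$ now give

$$G(L_\varepsilon^c)\le\chi+E\Big[\frac{N\,w(X_1)I\{X_1\notin L_\varepsilon\}}{N+S}\Big]\le\chi\,(1+\nu(\mathbb X)).$$

The last step uses the independence of $X_1$ and $S$, and $wq\le1$ outside $L_\varepsilon$. This proves (c). □

To unroll (2), define

$$\Pi_k=\prod_{i<k}(1-\alpha_i),\qquad w_{jk}=\alpha_j\prod_{j<i<k}(1-\alpha_i)\quad(j<k).$$

Then $\Pi_k+\sum_{j<k}w_{jk}=1$. If $\sum\alpha_k=\infty$, then $\Pi_k\to0$ and $w_{jk}\to0$ for each fixed $j$.

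**Lemma 2.** *Let $\xi_j$ be uniformly bounded $\mathscr F_{j+1}$-measurable vectors with $E[\xi_j|\mathscr F_j]=0$.*

*(a) If $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$, then $\sum_{j<k}w_{jk}\xi_j\to0$ w.p.1.*

*(b) If $\alpha_k\asymp k^{-a}$ with $0<a<1$, then for $k\ge2$ and $0\le K<k$,*

$$\Pi_k+\sum_{j<k/2}w_{jk}\le e^{-ck^{1-a}},\qquad \max_jw_{jk}\le Ck^{-a},$$

$$P\Big(\Big\|\sum_{j=K}^{k-1}w_{jk}\xi_j\Big\|>k^{-a/3}\,\Big|\,\mathscr F_K\Big)\le Ce^{-ck^{a/3}}.$$

*Proof.* In (a), the martingale $\sum\alpha_j\xi_j$ is bounded in $L^2$ and hence converges. Since $w_{jk}=\Pi_k\alpha_j/\Pi_{j+1}$, Kronecker's lemma applies.

In (b), the left side of the first inequality equals $\prod_{k/2\le i<k}(1-\alpha_i)$, which gives that bound. The second follows because $w_{jk}\le\alpha_j$ for $j\ge k/2$. Thus $\sum_jw_{jk}^2\le Ck^{-a}$, and the Azuma–Hoeffding inequality, applied to each coordinate, gives the third. □

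## 3 GLOBAL CONVERGENCE OF MARS

Assumptions A1–A4 below are those of Hu and Hu (2010). Assumption A5 places no restriction on the speed of cooling. Assumption A6 replaces A4 in the threshold results.

**Assumptions:**

**A1.** *$\nu(L_\varepsilon)>0$ for every $\varepsilon>0$.*

**A2.** *$\inf\{\Delta(x):x\in\mathbb X,\ \|x-x^*\|\ge\delta\}>0$ for every $\delta>0$.*

**A3.** *$\Gamma$ is bounded on $\mathbb X$ and continuous at $x^*$.*

**A4.** *$\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$.*

**A5.** *$T_k\to T^*$ w.p.1 for a constant $T^*\in[0,\infty)$.*

**A6.** *$\alpha_k\asymp k^{-a}$ for some $a\in(0,1)$, and $N_k$ is nondecreasing with $N_{2k}=O(N_k)$.*

**Theorem 3.** *Assume A1–A3 and A5, and let $g^*=g_{T^*}$. Then*

$$m_k\to g^*(\Gamma)\quad\text{w.p.1}$$

*in each of the following cases.*

*(a) A4 holds and $N_k\lambda_k\to\infty$.*

*(b) A4 holds, $N_k\to\infty$, and $\liminf N_k\lambda_k>0$. The model is normal, a nondegenerate NEF, or an NEF on a finite set.*

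*(c) A6 holds, the model is normal, and $N_k\lambda_k\ln N_k\to\infty$.*

Case (a) contains Theorem 3 of Hu and Hu (2010). (They also allow finitely many $\alpha_k$ to equal one, provided the iterates exist. For that case, start the proof of Lemma 2(a) after the last such index.) Case (b) allows $\lambda_k=1/N_k$, that is, one exploratory point per batch on average. Case (c) allows $\lambda_k\asymp1/(N_k\sqrt{\ln N_k})$ with $N_k\to\infty$, so that the probability of any exploration in a batch tends to zero. For a normal model with $T^*=0$, the conclusion is that $\mu_k\to x^*$ and $\Sigma_k\to0$. Theorem 5 shows that the factor $\ln N_k$ in (c) cannot be replaced by one of larger order.

*Proof of Theorem 3.* Let $G_k=E[\bar g_{k+1}|\mathscr F_k]$, with density $h_k$. Let $P_0$ be $f_0$ for an NEF model and $\mathbf N(\mu_0,\Sigma_0)$ for a normal model. By (2),

$$m_k=\pi_k(\Gamma)+e_k,\qquad \pi_k=\Pi_kP_0+\sum_{j<k}w_{jk}G_j, \tag{4}$$

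where $e_k=\sum_{j<k}w_{jk}\big(\bar g_{j+1}(\Gamma)-G_j(\Gamma)\big)$. Lemma 2 and the Borel–Cantelli lemma give $e_k\to0$ w.p.1, and $e_k=O(k^{-a/3})$ in case (c). Fix a sample path on which these statements and A5 hold.

We measure the error of iteration $k$ by a number $p_k\in[0,1]$.

- If $T^*>0$, put $L=\mathbb X$ and $p_k=\|G_k-g^*\|_{TV}$.
- If $T^*=0$, fix $\varepsilon>0$ and put $L=L_\varepsilon$ and $p_k=G_k(L^c)$.

Define

$$z_k=\sum_{j<k}w_{jk}p_j,\qquad b_k=\min\{1,N_k\lambda_k\},\qquad u_k=N_k\inf_Lq_k .$$

We prove that $z_k\to0$.

**[i]** *We have $p_k\to0$ along every subsequence on which $u_k\to\infty$.*

If $T^*>0$, then $g_{T_{k+1}}\to g^*$ uniformly, and Lemma 1(a) gives the claim.

If $T^*=0$, fix $T>0$. Once $T_{k+1}\le T$, parts (b) and (a) of Lemma 1 give

$$p_k\le g_T(L^c)+\frac1{u_k}\int g_T^2\,d\nu .$$

The second term vanishes along the subsequence. The first is at most $e^{-\varepsilon/(2T)}\nu(\mathbb X)/\nu(L_{\varepsilon/2})$, which by A1 is arbitrarily small for small $T$.

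**[ii]** *There are $c>0$ and $k_0$ such that*

$$\pi_k\ge c\,d_k\,\nu|_L,\qquad d_k=\sum_{k_0\le j<k}w_{jk}b_jp_j. \tag{5}$$

It suffices to show that $h_j\ge cb_jp_j$ on $L$ for large $j$. Note that $N_jq_j\ge b_j\inf f_0$. For $T^*=0$, the claim then follows from Lemma 1(c). For $T^*>0$, it follows from Lemma 1(a), because $g_{T_{j+1}}$ is eventually bounded below and $p_j\le1$.

**[iii]** *Let $\eta>0$ and $J=\{k:z_k\ge\eta\}$. If $J$ is infinite, then $u_k\to\infty$ along $J$.*

In case (a), this follows from $u_k\ge N_k\lambda_k\inf f_0$.

In cases (b) and (c), we have $N_k\to\infty$ and $q_k\ge\min(f_k,f_0)$. It is therefore enough to show that $N_k\inf_Lf_k\to\infty$ along $J$. For the rest of this step, $k$ is a large element of $J$. In case (b), $d_k$ is bounded away from zero for such $k$.

*Nondegenerate NEF.* The point $y=\nu(L)^{-1}\int_L\Gamma\,d\nu$ lies in $\mathcal M$. Otherwise a supporting hyperplane at $y$ would contain $\Gamma(x)$ for almost every $x\in L$, contrary to nondegeneracy. By (5), there is a fixed $\delta\in(0,1)$ such that

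$$\pi_k(\Gamma)\in\delta y+(1-\delta)\overline{\mathcal M}.$$

This set is a compact subset of $\mathcal M$. Since $e_k\to0$, the vectors $m_k$ also stay in a compact subset of $\mathcal M$. Hence $\theta_k$ is bounded and $\inf f_k\ge c$.

*NEF on a finite set.* Let $\rho_k=\Pi_kf_0+\sum_{j<k}w_{jk}\bar g_{j+1}$. Lemma 2(a), applied to indicators of points, gives $\rho_k-\pi_k\to0$ outside a null set. Thus $\rho_k(x)\ge c$ for $x\in L$, by (5). Since $\rho_k(\Gamma)=m_k=f_k(\Gamma)$ and $\ln f_k$ is affine in $\Gamma$,

$$\sum_x\rho_k(x)\ln f_k(x)=\sum_xf_k(x)\ln f_k(x)\ge-\ln|\mathbb X|.$$

Every term on the left is nonpositive. Hence $f_k(x)\ge|\mathbb X|^{-1/c}$ for $x\in L$.

*Normal model.* Let $\gamma_k$ be the smallest eigenvalue of $\Sigma_k$. The uniform distribution on $L$ has positive definite covariance, so (5) implies $\operatorname{Cov}(\pi_k)\succeq cd_kI$. The covariance is a Lipschitz function of the moments on bounded sets. Hence (4) gives

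$$\gamma_k\ge cd_k-C\|e_k\|.$$

In case (b), it follows that $\gamma_k\ln N_k\to\infty$.

In case (c), we have $b_j\ln N_j\to\infty$. Monotonicity of $N_j$ and Lemma 2(b) give

$$d_k\ln N_k\ge\Big(\inf_{j\ge k/2}b_j\ln N_j\Big)\big(z_k-o(1)\big)\to\infty .$$

Also $\ln N_k=O(\ln k)$ by A6, so $\|e_k\|\ln N_k\to0$. Again $\gamma_k\ln N_k\to\infty$.

For all four choices of $C_k$, we have $C_k\succeq\gamma_kI$, and $\mu_k$ and $C_k$ are bounded. Conditioning on $\mathbb X$ can only increase the density there. Therefore

$$N_k\inf_{\mathbb X}f_k\ge cN_ke^{-C/\gamma_k}=N_k^{1-o(1)}\to\infty .$$

**[iv]** *Conclusion.*

We have $z_{k+1}=(1-\alpha_k)z_k+\alpha_kp_k$. By [i] and [iii], for large $k$ the inequality $z_k\ge\eta$ implies $p_k\le\eta/2$, and hence $z_{k+1}\le z_k-\alpha_k\eta/2$. If instead $z_k<\eta$, then $z_{k+1}<\eta+\alpha_k$. Since $\sum\alpha_k=\infty$ and $\alpha_k\to0$, we obtain $\limsup z_k\le\eta$. As $\eta$ is arbitrary, $z_k\to0$.

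For $T^*>0$, the theorem now follows from (4). For $T^*=0$, (4) gives

$$\limsup_k\|m_k-\Gamma(x^*)\|\le\sup_{x\in L_\varepsilon}\|\Gamma(x)-\Gamma(x^*)\|.$$

By A2 and A3, the right side tends to zero as $\varepsilon\downarrow0$ along a sequence. □

## 4 ASYMPTOTIC CONVERGENCE RATE

The rate result of Hu and Hu (2010) assumes $T^*>0$, so it describes the approach to a Boltzmann distribution. Here we take $T^*=0$ and measure the distance to the optimizer by

$$V_k=\|\mu_k-x^*\|^2+\sigma_k^2 .$$

**Assumption B1.** *The point $x^*$ is interior to $\mathbb X$, and $H$ is twice continuously differentiable near $x^*$ with a negative definite Hessian at $x^*$.*

**Assumption B2.** *The model is spherical or regularized normal, and $T_k$ is nonincreasing with limit $0$. Moreover, $\sup\alpha_k<1$, $\sum\alpha_k=\infty$, $\limsup\lambda_k<1$, and $N_k/\ln k\to\infty$.*

The speed is limited by the temperature and by the fraction $1-\alpha_k$ of the variance that (2) retains. We combine the two in the sequence

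$$v_1=T_1,\qquad v_{k+1}=\max\{(1-\alpha_k)v_k,\ T_{k+1}\}.$$

**Theorem 4.** *Assume A2, B1, and B2. Suppose also that one of the cases of Theorem 3 applies, or that $N_k\lambda_k/\ln k\to\infty$. Then, w.p.1, $V_k\to0$, and for every $s\in(0,1)$ there are random constants $c,A\in(0,\infty)$ such that*

$$c\,v_k\le V_k\le A\,v_k^s\ln k\qquad(k\ge2).$$

*In particular, $\ln V_k/\ln v_k\to1$ whenever $\ln(1/v_k)/\ln\ln k\to\infty$.*

*Proof of Theorem 4.* We control the ratio of the error to the sampling scale by showing that the scale grows where the objective looks linear or flat. This strategy comes from the theory of evolution strategies (Auger and Hansen 2016).

Take $x^*=0$ and put $\beta=1-\sup\alpha_k$. By A2 and B1, there are $c_1,c_2>0$ and $r_0\in(0,1]$ such that $\Delta(x)\ge c_1\|x\|^2$ on $\mathbb X$ and, for $x,y$ in the ball $B(0,r_0)\subset\mathbb X$,

$$\|\nabla\Delta(x)\|\ge c_1\|x\|,\qquad|\Delta(y)-\Delta(x)-\nabla\Delta(x)^T(y-x)|\le c_2\|y-x\|^2. \tag{6}$$

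For the batch drawn at iteration $k$, define

$$\hat\nu_k(D)=\frac1{N_k}\sum_i\frac{I\{X_i\in D\}}{q_k(X_i)}.$$

If $D\subset\mathbb X$ is determined by $\mathscr F_k$, then $\hat\nu_k(D)$ has conditional mean $\nu(D)$. By the multiplicative Chernoff bounds, the inequalities

$$\tfrac12\nu(D)\le\hat\nu_k(D)\le2\nu(D) \tag{7}$$

fail with conditional probability at most $2\exp(-N_k\nu(D)\inf_Dq_k/8)$.

Under B2, the eigenvalues of $C_k$ lie between fixed multiples of $\sigma_k^2$. So for each fixed $R$ and all large $k$, we have $q_k\ge c\sigma_k^{-n}$ on $\mathbb X\cap B(\mu_k,R\sigma_k)$. Now fix $r>0$, and let $D_k$ be $\mathscr F_k$-measurable balls of radius $r\sigma_k$. Since $N_k/\ln k\to\infty$, the Borel–Cantelli lemma shows that, w.p.1, (7) holds for $D_k$ at all large $k$ with $D_k\subset\mathbb X\cap B(\mu_k,R\sigma_k)$. We use this for only countably many sequences of balls, since it suffices to treat rational $s$.

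**[i]** *Convergence.*

Put $\bar V_k=\bar g_{k+1}(\|x\|^2)$, so that $V_{k+1}=(1-\alpha_k)V_k+\alpha_k\bar V_k$. Suppose that $r\le r_0$ and that (7) holds for $B(0,r)$. Since $\Delta\le c_2r^2$ on this ball,

$$\bar g_{k+1}\{\Delta\ge c_2r^2+t\}\le C\hat\nu_k(\mathbb X)\,r^{-n}e^{-t/T_{k+1}}\qquad(t\ge0).$$

Integrating the minimum of this bound and $1$, and using $\Delta\ge c_1\|x\|^2$, we get

$$\bar V_k\le c_3\Big(r^2+T_{k+1}\ln\frac{2+\hat\nu_k(\mathbb X)}r\Big), \tag{8}$$

where $c_3$ is deterministic and does not depend on $r$.

If $N_k\lambda_k/\ln k\to\infty$, then (7) eventually holds for $\mathbb X$ and for each fixed $B(0,r)$. Thus $\limsup\bar V_k\le c_3r^2$ for every rational $r\in(0,r_0]$, and $V_k\to0$. Under the alternative hypothesis, $V_k\to0$ by Theorem 3.

**[ii]** *A model that is too narrow expands.*

Let $Z_k=\bar g_{k+1}(\|x-\mu_k\|^2)/\sigma_k^2$. We claim that there is a deterministic $K$ such that, for all large $k$,

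$$\|\mu_k\|\ge K\sigma_k\ \text{ or }\ T_{k+1}\ge K^2\sigma_k^2\quad\Longrightarrow\quad Z_k\ge6/\beta. \tag{9}$$

Set $R^2=12/\beta$. Let $u$ be the unit vector in the direction of $\nabla\Delta(\mu_k)$, or a fixed unit vector if that direction is undefined. Consider the disjoint balls

$$D=B(\mu_k,R\sigma_k),\qquad D'=B(\mu_k-44R\sigma_ku,\ 11R\sigma_k).$$

For large $k$, both lie in $B(0,r_0)$ and satisfy (7). For $x\in D$ and $y\in D'$, expanding about $\mu_k$ by (6) gives

$$\Delta(y)-\Delta(x)\le-32c_1R\sigma_k\|\mu_k\|+(55^2+1)c_2R^2\sigma_k^2 .$$

If $K$ is large enough, the right side is at most $T_{k+1}$ under either hypothesis of (9). Then

$$\frac{\bar g_{k+1}(D)}{\bar g_{k+1}(D')}\le e\,\frac{\hat\nu_k(D)}{\hat\nu_k(D')}\le\frac{4e}{11^n}<1 .$$

Hence $\bar g_{k+1}(D)\le1/2$ and $Z_k\ge R^2/2$, which proves (9).

**[iii]** *The ratio $U_k=V_k/\sigma_k^2$ is eventually bounded by a deterministic constant.*

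Write $\alpha=\alpha_k$, and let $\bar\mu$ be the mean of $\bar g_{k+1}$. The variance formula for a mixture gives

$$\begin{aligned}\sigma_{k+1}^2&=(1-\alpha)\sigma_k^2+\alpha\,\bar g_{k+1}(\|x-\bar\mu\|^2)+\alpha(1-\alpha)\|\bar\mu-\mu_k\|^2\\&\ge(1-\alpha)(1+\alpha Z_k)\sigma_k^2\ \ge\ \big(1+\alpha(\beta Z_k-1)\big)\sigma_k^2 .\end{aligned} \tag{10}$$

Also $\bar V_k\le2\|\mu_k\|^2+2\sigma_k^2Z_k$, so

$$V_{k+1}\le(1+\alpha+2\alpha Z_k/U_k)V_k. \tag{11}$$

Since $U_k\ge1$, (10) and (11) always give $U_{k+1}\le2U_k/\beta$.

Let $U^*=\max\{1+K^2,16/\beta\}$. If $k$ is large and $U_k\ge U^*$, then $\beta Z_k\ge6$ by (9), and

$$(1+\alpha)(1+\alpha+2\alpha Z_k/U_k)\le1+\alpha(3+\beta Z_k/4)\le1+\alpha(\beta Z_k-1).$$

In that case $U_{k+1}\le U_k/(1+\alpha_k)$. Since $\sum\alpha_k=\infty$, the sequence $U_k$ falls below $U^*$ at some large index. From then on, $U_k\le2U^*/\beta$.

**[iv]** *Lower bound.*

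Let $Y_k=\sigma_k^2/v_k$, and note that $v_{k+1}\le v_k$. For large $k$, one of the following cases applies.

- If $v_{k+1}=(1-\alpha_k)v_k$, then $Y_{k+1}\ge Y_k$ by (10).
- If $v_{k+1}=T_{k+1}\ge K^2\sigma_k^2$, then $\sigma_{k+1}\ge\sigma_k$ by (9) and (10), so $Y_{k+1}\ge Y_k$.
- If $v_{k+1}=T_{k+1}<K^2\sigma_k^2$, then $Y_{k+1}\ge\beta/K^2$ by (10).

Thus $\inf Y_k>0$, and

$$V_k\ge\sigma_k^2\ge cv_k\ge cT_{k+1}. \tag{12}$$

**[v]** *Upper bound.*

Fix $s\in(0,1)$, and put $\eta=\beta(1-s)/2$ and $r_k=\sigma_k\sqrt{\eta/c_3}$. By [iii], the ball $B(0,r_k)$ eventually lies within a deterministic multiple of $\sigma_k$ of $\mu_k$. It therefore eventually satisfies (7). By Markov's inequality and the Borel–Cantelli lemma, $\hat\nu_k(\mathbb X)\le k^2$ eventually.

Hence (8), (12), and $T_k\to0$ give $\bar V_k\le\eta V_k+T_{k+1}^s\ln k$ for all large $k$, so that

$$V_{k+1}\le(1-\alpha_k+\eta\alpha_k)V_k+\alpha_kT_{k+1}^s\ln k .$$

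We have $v_k\le v_{k+1}/(1-\alpha_k)$ and $T_{k+1}\le v_{k+1}$. Moreover,

$$\frac{1-\alpha_k+\eta\alpha_k}{(1-\alpha_k)^s}\le1-(1-s)\alpha_k+\frac{\eta\alpha_k}\beta=1-\frac{1-s}2\alpha_k .$$

If $A\ge2/(1-s)$ and $k$ is large, the bound $V_k\le Av_k^s\ln k$ therefore implies $V_{k+1}\le Av_{k+1}^s\ln k$. Choosing $A$ to cover the finitely many earlier indices completes the induction. The last assertion of the theorem follows by letting $s\uparrow1$. □

Two choices of parameters illustrate the result. If $\alpha_k\asymp k^{-a}$ with $0<a<1$ and $T_k=k^{-\tau}$, then eventually $v_k=T_k$. Under the hypotheses of the theorem, $V_k=k^{-\tau+o(1)}$ for any $\tau>0$.

If instead $\alpha_k\equiv\alpha$, $T_k=\rho^k$ with $0<\rho<1$, $\lambda_k\equiv1/2$, and $N_k=\lceil\ln^2(k+2)\rceil$, then

$$V_k^{1/k}\to\max\{1-\alpha,\rho\}\quad\text{w.p.1}.$$

After $M$ function evaluations, the error is thus $\exp(-\Theta(M/\ln^2M))$. The limiting exponent depends on neither $H$ nor the dimension, although the time needed to reach this regime may depend strongly on both.

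## 5 EXAMPLES OF NONCONVERGENCE

We now prove a converse to Theorem 3(c).

**Theorem 5.** *Assume A6 and $\sup_kN_k\lambda_k\ln N_k<\infty$. Use the normal model with $C_k=\Sigma_k$ on $\mathbb X=[-1,1]$, with any initial mean and positive variance. Then there are a smooth objective satisfying A1 and A2 and a deterministic nonincreasing temperature sequence for which $m_k\to g^*(\Gamma)$ fails with positive probability.*

*If $N_k\to\infty$, they can be chosen so that $T_k\to0$ and, with positive probability, the model concentrates at a local maximizer that is not global.*

Suppose that A6 holds and that $N_k\lambda_k\ln N_k$ has a limit in $[0,\infty]$. Theorems 3 and 5 then show that MARS with a full, diagonal, or spherical normal model converges for all admissible problems and schedules if and only if that limit is infinite.

*Proof of Theorem 5.* Suppose first that $N_k\to\infty$, which forces $\lambda_k\to0$. Put

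$$\ell_k=1+\ln N_k,\qquad B=\sup_kN_k\lambda_k\ell_k<\infty,\qquad T_{k+1}=t_k=\frac1{320\,\ell_k}.$$

By A6, $t_k\ge c/\ln k$ for $k\ge2$, and $t_{\lfloor k/2\rfloor}/t_k\to1$.

Choose $\delta\in(0,1/2)$ with $320B\delta\sup f_0\le1/100$, and let $D=[1/4,1/4+\delta]$. Let $H$ be a smooth function that equals $H_0(x)=-x^2/2$ outside $D$ and has its unique global maximizer in $D$. Using the maximum norm on $\Re^2$, call iteration $k$ *trapped* if $\|m_k-(0,t_k)\|\le t_k/8$.

**[i]** *Beyond a deterministic index, every trapped iteration satisfies*

$$\|G_k(\Gamma)-(0,t_k)\|\le t_k/32. \tag{13}$$

At a trapped iteration, $|\mu_k|\le t_k/8$ and $3t_k/4\le\Sigma_k\le5t_k/4$. The law $\mathbf N(\mu_k,\Sigma_k)$ gives $\mathbb X$ mass at least $1/2$, and $D$ is at distance at least $1/8$ from $\mu_k$. Hence

$$f_k(D)\le2e^{-1/(160t_k)}\le2N_k^{-2}.$$

The conditional probability that the batch meets $D$ is therefore at most $t_k/100+2/N_k$.

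Let $\tilde G_k$ be defined like $G_k$, from the same batch, but with $H_0$ in place of $H$. The two weighted samples agree unless the batch meets $D$, so

$$\|G_k(\Gamma)-\tilde G_k(\Gamma)\|\le t_k/50+4/N_k.$$

The Boltzmann distribution $\tilde g$ of $H_0$ is $\mathbf N(0,t_k)$ conditioned on $\mathbb X$, so $\tilde g(\Gamma)=(0,t_k+o(t_k))$. Write $\varphi_{\mu,v}$ for the normal density with mean $\mu$ and variance $v$. For large $k$, we have $\tilde g\le2\varphi_{0,t_k}$ and $q_k\ge\varphi_{\mu_k,\Sigma_k}/2$ on $\mathbb X$. Lemma 1(a) gives

$$\|\tilde G_k-\tilde g\|_{TV}\le\frac8{N_k}\int_\Re\frac{\varphi_{0,t_k}^2}{\varphi_{\mu_k,\Sigma_k}}\,dx\le\frac C{N_k}.$$

The integral is bounded because, after rescaling by $\sqrt{t_k}$, the density in the denominator has bounded mean and variance in $[3/4,5/4]$. Since $1/N_k=o(t_k)$, (13) follows.

**[ii]** *For large $K$, the event $E_K=\{\|m_K-(0,t_K)\|\le t_K/32\}$ has positive probability.*

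Choose signs $\varsigma_j\in\{-1,1\}$ successively, each opposite to the current weighted partial sum. Then

$$\Big|\sum_{j<K}w_{jK}\varsigma_j\Big|\le\max_jw_{jK}=O(K^{-a}).$$

If every point of batch $j$ equaled $\varsigma_j\sqrt{t_K}$ for each $j<K$, we would have

$$m_K=(0,t_K)+O(\Pi_K+K^{-a})=(0,t_K)+o(t_K).$$

Thus $E_K$ occurs whenever all samples lie in sufficiently small intervals around these points, whatever their weights. This has positive probability because $q_j\ge\lambda_j\inf f_0$.

**[iii]** *With positive probability, all iterations from $K$ onward are trapped.*

Take $K$ large. By Lemma 2(b), conditionally on $E_K$ there is probability at least $1/2$ that

$$\Big\|\sum_{j=K}^{k-1}w_{jk}\big(\bar g_{j+1}(\Gamma)-G_j(\Gamma)\big)\Big\|\le k^{-a/3}\qquad\text{for all }k>K.$$

On the intersection of these two events, suppose that iterations $K,\dots,k-1$ are trapped. Then (2) and (13) give

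$$\|m_k-(0,\bar t_k)\|\le\frac{\bar t_k}{32}+k^{-a/3},\qquad \bar t_k=\frac{\Pi_k}{\Pi_K}t_K+\sum_{j=K}^{k-1}w_{jk}t_j .$$

Lemma 2(b) shows that $t_k\le\bar t_k\le t_{\lfloor k/2\rfloor}+e^{-ck^{1-a}}$. Hence $\bar t_k=(1+o(1))t_k$, uniformly in $K<k$. Also $k^{-a/3}=o(t_k)$. So iteration $k$ is trapped, provided $K$ was chosen large enough.

By induction, $m_k\to(0,0)$ with positive probability, although $x^*\ge1/4$.

**[iv]** *Bounded sample sizes.*

If $N_k$ does not tend to infinity, then $N_k\le N$ for some $N$, by monotonicity. Take $T_k\equiv1$ and $H(x)=Ax^2+x$ with $A>0$. As $A\to\infty$, $g^*$ tends to the law on $\{-1,1\}$ with masses proportional to $e^{-1}$ and $e$. Thus $g^*(x^2)\to1$, and the variance of $g^*$ has a positive limit.

Consequently there is $c_0\in(0,1)$, the same for all large $A$, such that $m_k\to g^*(\Gamma)$ implies $q_k([-1/2,1/2])\ge c_0$ eventually. The whole batch then lies in $[-1/2,1/2]$ with conditional probability at least $c_0^N$, so

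$$G_k(x^2)\le1-\tfrac34c_0^N.$$

By (4) and Lemma 2(b), the limit of the second coordinate of $m_k$ obeys the same bound, outside a null set. For large $A$, this bound is smaller than $g^*(x^2)$. Convergence to $g^*(\Gamma)$ therefore has probability zero. □

## 6 CONCLUSIONS

Under the regularity and step-size assumptions of Hu and Hu (2010), MARS converges for every convergent temperature sequence as soon as $N_k\lambda_k\to\infty$. For normal models under A6, less exploration suffices, and its critical order is $\lambda_k\asymp1/(N_k\ln N_k)$. Under the hypotheses of Theorem 4, the error follows the slower of the cooling and the variance contraction, and can decay geometrically.

Two questions remain open. Our threshold does not decide sequences for which $N_k\lambda_k\ln N_k$ is unbounded but does not tend to infinity. Also, the proof of Theorem 4 uses a bounded condition number, so for unregularized diagonal and full covariance models we have proved convergence but no rate.
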